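# ONE CIRCLE, NO FRAME: COMPLETE TOPOLOGICAL SCANS *of* GEOMETRIC GRAPHS

Claude

*Autonomous unpublished manuscript*

## Abstract

Circular topological transforms align a shape with an equivariant frame and then read its persistent homology along circles of directions. Their completeness theorem needs circles that fill the sphere, yet one circle works well in experiments. We ask whether a single circle can determine every geometric graph in $\mathbb R^3$, handedness included. With a piecewise continuous frame it never can. Without a frame it can. If the circle has angular radius $75^\circ\le r<90^\circ$, the unlabelled set of scans over all poses determines every geometric graph up to proper rigid motion. No genericity or size assumption is needed, Euler curves suffice, and the persistent version is Lipschitz stable. The statement fails for great circles, for radii below $\arcsin(1/\sqrt3)\approx35.26^\circ$, for every finite set of directions, and for two-dimensional complexes with any finite number of circles. In each of these cases, some chiral shape and its mirror image have the same distribution of scans.

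## 1 Introduction

A representation of a molecule or other geometric graph is *complete* if it identifies exactly those graphs that differ by a proper rigid motion. The circle method of Anonymous (2027) builds such representations from the persistent homology, Betti curve and Euler characteristic transforms (PHT, BCT, ECT). Its Theorem 4.11 separates any two non-congruent framed shapes once the sampled circles are dense enough in the sphere. Its retrieval experiments succeed with three directions on one circle. This suggests a question: **can one circle be complete?**

Each kind of circle has a defect. A great circle lies in a plane through the origin, so its scan cannot see the reflection in that plane. Any other circle lies in an open hemisphere, so its scan cannot see bends in paths that run close to the direction of its axis.

**What frames leave open.** A shape with a rotational symmetry has no equivariant frame, and frames are in general discontinuous (Dym et al., 2024). We show that on one circle they also lose information.

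**What frame-free transforms leave open.** Curry et al. (2022) recover a *generic* complex from the distribution of its Euler curves, but only up to rotation *and reflection*. Minimizing over rotations (von Rohrscheidt & Rieck, 2025) retains handedness, but compares transforms on the whole sphere at once. Appendix A gives further comparisons.

**Contributions.** We scan a shape along one circle in every pose, and then discard the poses. Every direction is used by some scan, but only directions on a common circle are observed together.

**(1) Frames are incomplete on one circle**, at every radius, whenever they are piecewise continuous.

**(2) One nearly great circle is complete without a frame.** This holds for all geometric graphs, including symmetric and disconnected ones.

**(3) The circle is needed.** It cannot be replaced by finitely many directions, and the theorem does not extend beyond graphs.

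| Shapes | Directions | Frame | Complete? | Result |
|---|---|---|---|---|
| graphs | one circle | tame | no | Proposition 3.1 |
| graphs | one great circle | none | no | Proposition 3.2 |
| graphs | one circle, $\sin r<1/\sqrt3$ | none | no | Theorem 3.3(a) |
| graphs | any finite set | none | no | Theorem 3.3(b) |
| 2-complexes | finitely many circles | none | no | Theorem 3.3(c) |
| **graphs** | **one circle, $75^\circ\le r<90^\circ$** | **none** | **yes** | **Theorem 4.3** |

## 2 Background and Preliminaries

A **shape** is a finite simplicial complex embedded in $\mathbb R^3$. Two shapes are equal if their underlying sets are equal. A **geometric graph** is a shape of dimension at most one, with isolated vertices allowed. A shape $X$ is **chiral** if no orientation-reversing isometry preserves it. Equivalently, no proper rigid motion takes it to its mirror image $-X$.

Translations are removed by centering at the Chebyshev center or the vertex average, as in Anonymous (2027). Our positive results hold for any position of the origin. In the examples of Theorem 3.3, both centers are at the origin.

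**Directional Transforms.** Throughout, $\Phi\in\{\mathrm{PHT},\mathrm{BCT},\mathrm{ECT}\}$. For $\nu\in S^2$, the value $\Phi(X)(\nu)$ consists of the persistence diagrams, Betti curves or Euler curve of the filtration $\{x\in X:\nu\cdot x\le t\}$ (Turner et al., 2014). Diagrams carry the bottleneck distance, maximized over degrees and truncated at $1$. Curves carry the $L^1(e^{-|t|}dt)$ distance. We use three standard facts.

- **(F1)** $\Phi(X)$ is continuous on $S^2$, and $\Phi(AX)(A\nu)=\Phi(X)(\nu)$ for $A\in O(3)$.
- **(F2)** $\Phi(X)(\nu)$ determines $\mathrm{ECT}(X)(\nu)$.
- **(F3)** If a homeomorphism $X\to Y$ preserves the height $\nu\cdot x$, then $\Phi(X)(\nu)=\Phi(Y)(\nu)$.

**Definition 2.1 (Scans).** Let $P\subseteq S^2$ be compact and non-empty. The **scan** of $X$ is $s_P(X):=\Phi(X)|_P$, and scans carry the supremum distance. The **scan set** is
$$\Sigma_P(X):=\{s_P(gX):g\in SO(3)\}.$$
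The **scan law** $\mu_P(X)$ is the distribution of $s_P(gX)$ for Haar-random $g\in SO(3)$.

Both are rotation invariant. By (F1), the scan set is compact and is the support of the scan law. We prove completeness for sets and incompleteness for laws, so each result holds for both.

Up to rotation, every circle on $S^2$ is
$$C_r:=\{\nu\in S^2:\angle(\nu,e_3)=r\}$$
for some $0<r\le90^\circ$. A scan along $C_r$ is an ordered loop of descriptors. We write $\rho:=90^\circ-r$.

## 3 Natural Shortcuts Lose Completeness

### 3.1 Choosing a Frame

Centering and an equivariant frame assign to $X$ a motion $\alpha_X\in SE(3)$ with $\alpha_{\gamma X}=\alpha_X\gamma^{-1}$ for all $\gamma\in SE(3)$. The circle method on one circle returns samples of $s_{C_r}(\alpha_XX)$.

Call $\alpha$ **tame** if, for each abstract graph with at least seven vertices, it is defined and continuous in the vertex coordinates on a dense open set of embeddings. Every densely defined semialgebraic choice is tame.

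**Proposition 3.1.** For every tame $\alpha$ and every $0<r\le90^\circ$, there are geometric graphs $X,Y$ in different $SE(3)$-orbits with $s_{C_r}(\alpha_XX)=s_{C_r}(\alpha_YY)$.

### 3.2 Flat, Small and Finite Scans

Once the frame is dropped, the first circle to try is a great one. It loses all handedness.

**Proposition 3.2.** If $P$ lies in a plane through the origin, then $\mu_P(X)=\mu_P(-X)$ for every shape $X$.

A second obstruction arises when handedness is shared among several features that are never all seen in one pose.

**Theorem 3.3.** In each of the following cases there is a chiral shape $X$ with $\mu_P(X)=\mu_P(-X)$.

- **(a)** $P=C_r$ with $\sin r<1/\sqrt3$, and $X$ is a connected graph with 32 vertices.
- **(b)** $P$ is any finite set, and $X$ is a graph with at most 300 vertices.
- **(c)** $P$ is any finite union of circles, and $X$ is two-dimensional.

## 4 The Frame-Free Circle Method

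From now on $0<r<90^\circ$, and we drop the subscript $C_r$ from $s$ and $\Sigma$.

**Motivating Example.** Consider a path whose successive edge vectors all make an angle less than $\rho$ with $e_3$. Every direction on $C_r$ sees a monotone path, so its interior vertices can move without changing the scan. A large graph can contain such a path in *every* pose. The missing parts must then be recovered from other scans. The poses are unlabelled, however, so two graphs might match scan by scan under many different rotations.

### 4.1 What One Scan Sees

Let $\mathbb P$ be the space of lines through the origin, with the angle between lines as its metric. Write $B(\ell,t)$ for a closed ball in $\mathbb P$. The **blind cone** is $B(\mathbb Re_3,\rho)$.

**Definition 4.1.** Let $X$ and $Y$ be geometric graphs.

1. $X^\circ$ is the union of the edges of $X$, and $X_\ell$ is the union of those parallel to $\ell\in\mathbb P$.
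2. $D(X):=\{\ell:X_\ell\ne\emptyset\}$ is the finite set of **edge directions**.
3. $X$ and $Y$ **agree on** $Q\subseteq\mathbb P$ if $X_\ell=Y_\ell$ for all $\ell\in Q$.
4. $X$ is **separated** if no $\nu\in C_r$ is orthogonal to two different lines of $D(X)$.

Note that $(RX)_{R\ell}=R(X_\ell)$ for every rotation $R$. The graph $gX$ is separated for a dense open set of $g$, since this only asks $g$ to move finitely many unit vectors off $C_r$.

**Lemma 4.2.** Let $X,Y$ be geometric graphs with $s(X)=s(Y)$.

- **(a)** If $X^\circ=Y^\circ$, then $X=Y$.
- **(b)** If both are separated, they agree outside the blind cone.
- **(c)** If $X$ is separated and has two edge directions outside the blind cone, then $X$ and $Y$ share two linearly independent vertices.

### 4.2 Completeness

**Theorem 4.3.** Let $75^\circ\le r<90^\circ$. Geometric graphs $X,Y$ satisfy $\Sigma(X)=\Sigma(Y)$ if and only if $Y=RX$ for some $R\in SO(3)$.

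After centering, the scan set and the scan law of one circle are therefore $SE(3)$-complete.

The proof has three steps. First, in any counterexample, each small piece of the graph must recur under at least $2^{25}$ rotations. This produces local symmetries of angle at most $1^\circ$. Second, a commutator argument shows that all these symmetries share one axis. Third, rotations about one axis commute, which prevents the discrepancy between the graphs from always fitting inside the blind cone.

If one edge already fixes the pose, the lower bound on the radius is unnecessary.

**Proposition 4.4.** Let $0<r<90^\circ$ and $|D(X)|\ge2$. Suppose there is $\ell\in D(X)$ such that the only rotation $R$ with $(RX)_\ell=X_\ell$ is the identity. Then $\Sigma(X)$ determines $X$ up to rotation among all geometric graphs.

Such an $\ell$ exists if no two edges are parallel, the vertices have distinct norms, and some edge does not lie on a line through the origin.

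**Corollary 4.5.** Let $75^\circ\le r<90^\circ$, and let $d(X,Y)$ be the Hausdorff distance between $\Sigma(X)$ and $\Sigma(Y)$.

1. $d$ is a metric on geometric graphs modulo rotation.
2. For the PHT, $d(X,Y)\le\delta$ whenever $X,Y$ embed the same abstract graph with corresponding vertices at distance at most $\delta$.
3. Let $P_m$ consist of $m$ equally spaced points of $C_r$, and suppose $Y$ is not a rotation of $X$. For all large $m$, some continuous function has different means under $\mu_{P_m}(X)$ and $\mu_{P_m}(Y)$.

Thus averaging over rotations preserves chirality if it is applied to functions of the ordered scan. By Theorem 3.3(b), the threshold for $m$ must depend on the pair, even for graphs of bounded size.

## 5 Conclusion

One circle can determine every geometric graph together with its handedness, provided the frame is dropped and the circle is nearly, but not exactly, great. We have not found the optimal radius: completeness for all graphs remains open when $\arcsin(1/\sqrt3)\le r<75^\circ$. Our results concern exact diagrams and curves, and we have not tested the construction experimentally.

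## References

Anonymous. Circular topological transforms: Geometric chirality with completeness. arXiv:2612.51048, 2027.

T. Banchoff. Critical points and curvature for embedded polyhedra. *J. Differential Geom.*, 1, 1967.

D. Cohen-Steiner, H. Edelsbrunner, and J. Harer. Stability of persistence diagrams. *Discrete Comput. Geom.*, 37, 2007.

J. Curry, S. Mukherjee, and K. Turner. How many directions determine a shape and other sufficiency results for two topological transforms. *Trans. Amer. Math. Soc. Ser. B*, 9, 2022.

M. Domokos and E. Szabó. Helly dimension of algebraic groups. *J. London Math. Soc.*, 84, 2011.

N. Dym, H. Lawrence, and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

B. T. Fasy, S. Micka, D. L. Millman, A. Schenfisch, and L. Williams. Challenges in reconstructing shapes from Euler characteristic curves. arXiv:1811.11337, 2018.

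É. Ghys. Sur les groupes engendrés par des difféomorphismes proches de l'identité. *Bol. Soc. Brasil. Mat.*, 24, 1993.

P. Kurlberg and G. Zickert. Formal uniqueness in Ewald sphere corrected single particle analysis. arXiv:2104.05371, 2021.

E. Kushilevitz, N. Linial, Y. Rabinovich, and M. Saks. Witness sets for families of binary vectors. *J. Combin. Theory Ser. A*, 73, 1996.

V. Müller. The edge reconstruction hypothesis is true for graphs with more than $n\log_2n$ edges. *J. Combin. Theory Ser. B*, 22, 1977.

L. Pebody, A. J. Radcliffe, and A. D. Scott. Finite subsets of the plane are 18-reconstructible. *SIAM J. Discrete Math.*, 16, 2003.

K. Turner, S. Mukherjee, and D. M. Boyer. Persistent homology transform for modeling shapes and surfaces. *Inf. Inference*, 3, 2014.

J. von Rohrscheidt and B. Rieck. Diss-l-ECT: Dissecting graph data with local Euler characteristic transforms. *ICML*, 2025.

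H. Yang et al. Topological shape transform for thymus structures. arXiv:2602.18889, 2026.

## A Related Work

**Transforms without alignment.** Earlier frame-free constructions are the two extreme cases of Definition 2.1.

1. When $P$ is a point, $\mu_P$ is the pushforward measure of Curry et al. (2022, Section 6), which Yang et al. (2026) approximate by sampling. The uniqueness theorem of Curry et al. covers complexes of every dimension, but assumes genericity and identifies mirror images. For graphs in $\mathbb R^3$, Theorem 4.3 removes both restrictions. Theorem 3.3(b) shows that no finite enlargement of $P$ can do so.
2. When $P=S^2$, the Hausdorff distance between scan sets is an infimum over rotations, as in von Rohrscheidt & Rieck (2025). Each scan then determines the shape on its own, so nothing has to be assembled.

**Unknown poses.** The closest analogue we know is in cryo-electron microscopy. Kurlberg & Zickert (2021) prove that curvature of the Ewald sphere determines the hand of a particle, under generic moment conditions that fix its pose. Proposition 3.2 is the classical hand ambiguity of the flat model, which they recall, transferred to scans. In combinatorics, Pebody et al. (2003) reconstruct finite planar sets from their small subsets, counted with multiplicity. Theorem 4.3 uses no multiplicities.

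**Techniques.** The vertex indices in Lemma 4.2 go back to Banchoff (1967). Fasy et al. (2018) identified degree-two vertices as the obstacle to reconstruction from Euler curves. Theorem 3.3 combines this obstacle with cosets that fail a Helly property, in the sense of Domokos & Szabó (2011). The halving argument in Lemma B.3 is the standard one for witness sets (see Kushilevitz et al., 1996), used in the spirit of Müller (1977). Lemma B.4 is an explicit local form of the Zassenhaus commutator argument, with the iteration arranged as in Ghys (1993).

## B Proofs

### B.1 Proofs in Section 3.1

*Proof of Proposition 3.1.* Suppose first that $r<90^\circ$. Choose finitely many disjoint segments so that every line makes an angle less than $\rho/2$ with one of them. At least two segments are needed. Divide each into four edges, and let $N\ge10$ be the number of vertices.

Perturb the vertices so that each edge turns by less than $\rho/2$, no adjacent edges are collinear, and $\alpha$ is continuous near the resulting embedding $X_0$. In $\alpha_{X_0}X_0$, one of the paths, suitably oriented, has all four edge vectors at angle less than $\rho$ from $e_3$. This persists in $\alpha_XX$ for $X$ in a small open neighbourhood $U\subseteq\mathbb R^{3N}$ of $X_0$. Shrink $U$ so that its members are distinct as sets.

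The path is strictly increasing for every $\nu\in C_r$. By (F3), $s(\alpha_XX)$ is determined by the vertices of $\alpha_XX$ other than the three interior vertices of this path. Recording $\alpha_X$ and those other vertices gives a continuous map
$$U\to SE(3)\times\mathbb R^{3N-9}.$$
The target has dimension $3N-3$, so by invariance of domain the map is not injective. We obtain $X\ne Y$ with $\alpha_X=\alpha_Y$ and equal framed scans. If $Y=\gamma X$ with $\gamma\in SE(3)$, then $\alpha_Y=\alpha_X\gamma^{-1}$ forces $\gamma$ to be the identity, which is impossible.

For $r=90^\circ$, use seven isolated points. The scan depends only on their first two coordinates, and the same argument applies to a map from an open subset of $\mathbb R^{21}$ to $SE(3)\times\mathbb R^{14}$. □

### B.2 Proofs in Section 3.2

*Proof of Proposition 3.2.* Let $\sigma$ be the reflection in the plane. By (F1),
$$s_P(gX)=s_P(\sigma gX)=s_P\big((-\sigma g)(-X)\big).$$
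The map $g\mapsto-\sigma g$ preserves Haar measure on $SO(3)$. □

All three parts of Theorem 3.3 use one construction. Let $W\subset O(3)$ be a finite group containing $-I$, and let $\sigma_1,\dots,\sigma_k\in W$ have determinant $-1$. Let $L$ be a $W$-invariant complex, and let $\mathcal F_1,\dots,\mathcal F_k$ be disjoint $W$-invariant families of its maximal simplices.

Fix a subdivision of these simplices with new vertices in their relative interiors. An **$\varepsilon$-bending** $X$ of $L$ is obtained by moving each new vertex by less than $\varepsilon$. Write $X[j]$ for the part of $X$ that comes from $\mathcal F_j$.

**Lemma B.1.** Suppose that for every $g\in SO(3)$ there is an $i$ such that no $\nu\in P$ is orthogonal to a simplex of $g\mathcal F_i$. For small $\varepsilon$, every $\varepsilon$-bending with $\sigma_iX[j]=X[j]$ for all $i\ne j$ satisfies $\mu_P(X)=\mu_P(-X)$.

*Proof.* For $A\in O(3)$, let $\delta_i(A)$ be the least length of the component of a vector $\nu\in P$ parallel to a simplex of $A\mathcal F_i$. This function is continuous, and $\delta_i(Aw)=\delta_i(A)$ for $w\in W$. By compactness, $\max_i\delta_i\ge\delta$ for some $\delta>0$.

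Let $X^{(i)}$ be $X$ with the simplices of $\mathcal F_i$ made flat again. It is $\sigma_i$-invariant, and for small $\varepsilon$ all these complexes are embedded.

Suppose $\delta_i(A)\ge\delta$ and $\nu\in P$. Each moved vertex of $AX[i]$ has the same $\nu$-height as a point of the flat simplex within $\varepsilon/\delta$ of its original position. For small $\varepsilon$, independently of $A$ and $\nu$, these points still subdivide the flat simplices in the same pattern. This gives a height-preserving homeomorphism $AX\to AX^{(i)}$. Hence $s_P(AX)=s_P(AX^{(i)})$ by (F3).

Let $V_i$ be the set of $g\in SO(3)$ for which $i$ is the first index with $\delta_i(g)\ge\delta$. Put $h_i:=-\sigma_i\in W\cap SO(3)$. For $g\in V_i$,
$$s_P\big(gh_i(-X)\big)=s_P(g\sigma_iX)=s_P(g\sigma_iX^{(i)})=s_P(gX^{(i)})=s_P(gX).$$
The Borel sets $V_i$ partition $SO(3)$, and $g\mapsto gh_i$ is a measure-preserving bijection of $V_i$. So the two laws agree. □

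*Proof of Theorem 3.3(a).* Let $L$ be the edge graph of the box $[-1,1]\times[-2,2]\times[-3,3]$. Let $\sigma_i$ negate the $i$-th coordinate, let $W=\langle\sigma_1,\sigma_2,\sigma_3\rangle$, and let $\mathcal F_i$ consist of the four edges parallel to $e_i$.

Trisect every edge. On each edge of $\mathcal F_i$, move the new vertex with $x_i>0$ directly away from the $i$-th coordinate axis. Move the other new vertex directly towards that axis. Use the same small distance throughout. The resulting graph $X$ has 32 vertices, and $\sigma_iX[j]=X[j]$ for $i\ne j$.

Since $\sum_i(ge_i\cdot e_3)^2=1$, some $i$ has $|ge_i\cdot e_3|\ge1/\sqrt3>\cos\rho$. No point of $C_r$ is then orthogonal to $ge_i$, so Lemma B.1 applies.

An isometry of $X$ permutes its eight vertices of degree three, so it lies in $W$. If it negates the $i$-th coordinate, it does not preserve $X[i]$. Hence it is the identity, and $X$ is chiral. □

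*Proof of Theorem 3.3(b) and (c).* Let $W$ be the symmetry group of a regular hexagonal prism with vertical axis, centered at the origin. Let $\sigma_1,\sigma_2$ be reflections in two of its vertical mirror planes that meet at $60^\circ$. Let $\sigma_3$ be the horizontal reflection and $\sigma_4=-I$. Then
$$W=\langle\sigma_1,\sigma_2\rangle\times\langle\sigma_3\rangle\times\langle\sigma_4\rangle$$
has order 24. Put $W_i:=\langle\sigma_j:j\ne i\rangle$. We have $W_1\cap W_2=\langle\sigma_3,\sigma_4\rangle$ and $W_3\cap W_4=\langle\sigma_1,\sigma_2\rangle$, so $\bigcap_iW_i=\{I\}$.

Let $E:=S^2\cap\bigcup_{\nu\in P}\nu^\perp$ in case (b), and $E:=P\cup-P$ in case (c). In both cases $E$ is a finite union of circles. Call $(u_1,\dots,u_4)\in(S^2)^4$ *bad* if there are $g\in SO(3)$ and $w_1,\dots,w_4\in W$ with $gw_iu_i\in E$ for all $i$. The bad tuples form finitely many smooth images of the 7-manifold $SO(3)\times(S^1)^4$ in an 8-manifold. We can therefore fix a tuple that is not bad.

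Choose small simplices $\Gamma_1,\dots,\Gamma_4$ in the interior of the prism so that the 96 simplices $w\Gamma_i$ are pairwise disjoint. In case (b), take $\Gamma_i$ to be a segment parallel to $u_i$. In case (c), take a triangle orthogonal to $u_i$. Let $\mathcal F_i:=\{w\Gamma_i:w\in W\}$, and let $L$ consist of these simplices and the twelve vertices of the prism. The choice of the $u_i$ is exactly the hypothesis of Lemma B.1.

Subdivide each $w\Gamma_i$ at its barycenter. Push the barycenter of $\Gamma_i$ slightly off its affine span. Copy this bend to $w\Gamma_i$ by $w$ for each $w\in W_i$, and leave the other simplices flat. Each $X[j]$ is $W_j$-invariant, so $\mu_P(X)=\mu_P(-X)$. In case (b) there are at most $12+3\cdot96=300$ vertices. No $W_i$ fixes a non-zero vector, so the vertex average is the origin.

An isometry of $X$ preserves its convex hull, which is the prism, so it lies in $W$. It takes bent components to bent components, so it lies in every $W_i$. Hence it is the identity, and $X$ is chiral. □

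### B.3 Proofs in Section 4.1

*Proof of Lemma 4.2.* For $\nu$ orthogonal to no edge of $X$, define the formal sum of points
$$c_X(\nu):=\sum_{\text{vertices }x}[x]-\sum_{\text{edges }e}[\text{the $\nu$-higher endpoint of }e].$$
The value of $\mathrm{ECT}(X)(\nu)$ at $t$ is the sum of the coefficients at points of height at most $t$.

A plane through the origin meets $C_r$ in at most two points. So for all but finitely many $\nu\in C_r$, distinct points among the vertices of $X$ and $Y$ have distinct heights. The jumps of the Euler curve are then the individual coefficients, and (F2) gives
$$c_X(\nu)=c_Y(\nu)\quad\text{for all but finitely many }\nu\in C_r.\tag{1}$$

(a) Equation (1) also holds for the equal shapes $X^\circ$ and $Y^\circ$. Subtracting shows that $X$ and $Y$ have the same isolated vertices.

(b) Let $\ell\in D(X)$ lie outside the blind cone. It is spanned by a unit vector $u$ at an angle $\varphi\in(\rho,90^\circ]$ from $e_3$. On $C_r$, the function $u\cdot\nu$ has maximum $\cos(r-\varphi)>0$ and minimum $\cos(r+\varphi)<0$. Let $\nu_0$ be a point where it passes from negative to positive.

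Name the endpoints $e^\pm$ of each edge parallel to $\ell$ so that $e^+-e^-$ is a positive multiple of $u$. Since $X$ is separated, these are the only edges whose higher endpoint changes at $\nu_0$. So $c_X$ drops there by
$$J_\ell:=\sum_{e\parallel\ell}\big([e^+]-[e^-]\big).$$
Evaluating this formal sum as a vector gives $\sum(e^+-e^-)$, a positive multiple of $u$. Thus $J_\ell$ is non-zero and determines $\ell$. It also determines $X_\ell$: on each line parallel to $\ell$, its partial sums give the indicator function of $X_\ell$ away from the vertices.

By (1), $c_Y$ has the same drop at $\nu_0$. Since $Y$ is separated, that drop arises in the same way from a single edge direction of $Y$. This direction must be $\ell$, and $Y_\ell=X_\ell$. Exchanging $X$ and $Y$ covers the lines of $D(Y)$.

(c) For each of the two directions $\ell$, the sum $J_\ell$ is a drop of both $c_X$ and $c_Y$, by (1). Its support therefore consists of common vertices. The linear span of that support contains $\ell$. So the common vertices span at least a plane. □

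### B.4 Proofs in Section 4.2

Call $(X,Y)$ an **ambiguous pair** if $\Sigma(X)=\Sigma(Y)$ and $Y$ is not a rotation of $X$. A **copy** is a rotation of $X$ or of $Y$. A compact set $Q\subseteq\mathbb P$ is **visible** if some line is at distance greater than $\rho$ from $Q$. Any two lines form a visible set, since they have a common perpendicular.

**Lemma B.2.** Let $(X,Y)$ be ambiguous, let $Z$ be a copy of one of the two graphs, and let $Q$ be a visible set containing two lines of $D(Z)$. Then some copy $Z'$ of the other graph agrees with $Z$ on $Q$ and has $Z'^\circ\ne Z^\circ$.

*Proof.* Say $Z$ is a copy of $X$. Let $F$ be the set of rotations $R$ such that $RY$ and $Z$ share two linearly independent vertices. A rotation is determined by its values on two independent vectors, so $F$ is finite.

The rotations $g$ for which $gQ$ misses the blind cone form a non-empty open set. Choose one such that $gZ$ and all $gRY$ with $R\in F$ are separated. Since the scan sets agree, $s(gZ)=s(gRY)$ for some rotation $R$.

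Lemma 4.2(c) gives $R\in F$, so $gRY$ is separated. By Lemma 4.2(b), $Z':=RY$ agrees with $Z$ on $Q$. Since $Z'\ne Z$, Lemma 4.2(a) gives $Z'^\circ\ne Z^\circ$. □

Write $|S|$ for the angle of a rotation $S$. It moves every line by at most $|S|$. Call $S$ **small** if $0<|S|\le1^\circ$. A small rotation preserves exactly one line, its axis. We say that $S$ is a **local symmetry of $D$ on $Q$** if
$$m\in D\iff Sm\in D\qquad\text{whenever }m\in Q\text{ and }Sm\in Q.$$

**Lemma B.3.** Suppose $\rho\le15^\circ$ and $(X,Y)$ is ambiguous. Let $Z$ be a copy, and let $\ell_1\ne\ell_2$ lie in $D(Z)$. Then $D(Z)$ has a small local symmetry on $Q_0:=B(\ell_1,5^\circ)\cup B(\ell_2,5^\circ)$.

*Proof.* Let $\mathcal A$ be the family of sets $Z'^\circ$, where $Z'$ ranges over the copies that agree with $Z$ on $Q_0$. It contains $Z^\circ$. It is finite, because the rotation defining $Z'$ must send two edge directions to $\ell_1$ and $\ell_2$.

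We claim that $|\mathcal A|\ge2^{26}$. Suppose not. While at least two members remain, choose a line $m$ at which they do not all agree. Group them by their edges parallel to $m$, and keep a smallest non-empty group. Each step at least halves the family, so the process stops after $k\le25$ steps. We obtain lines $m_1,\dots,m_k$ and a member of $\mathcal A$ with which no other member agrees on
$$Q:=Q_0\cup\{m_1,\dots,m_k\}.$$

A ball of radius $t$ in $\mathbb P$ has normalized area $1-\cos t$. The lines within $15^\circ$ of $Q$ thus have area at most
$$2(1-\cos20^\circ)+25(1-\cos15^\circ)<2(0.0604)+25(0.0341)<1.$$
So $Q$ is visible, and Lemma B.2 produces a second member of $\mathcal A$ that agrees with the chosen one on $Q$. This contradiction proves the claim.

For one graph $V\in\{X,Y\}$, there are therefore at least $2^{25}$ rotations $R$ such that $RV$ agrees with $Z$ on $Q_0$. The rotations of angle at most $t$ radians have Haar measure $(t-\sin t)/\pi$. For $t=\pi/360$, which is half a degree,
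$$\frac{t-\sin t}{\pi}>\frac{t^3}{7\pi}=\frac{\pi^2}{7\cdot360^3}>3\cdot10^{-8}>2^{-25}.$$
The balls of radius $t$ about our rotations cannot all be disjoint. So there are two of them, $R\ne R'$, for which $S:=R'R^{-1}$ is small. If $m,Sm\in Q_0$, then
$$Z_{Sm}=(R'V)_{Sm}=S\big((RV)_m\big)=S(Z_m).$$
Hence $S$ is the required local symmetry. □

**Lemma B.4.** Let $D\subset\mathbb P$ be finite and $\ell\in D$. All small local symmetries of $D$ on $B(\ell,5^\circ)$ have the same axis.

*Proof.* We record three facts about the commutator $[S,T]=STS^{-1}T^{-1}$ of two small rotations.

(i) *$|[S,T]|\le|T|/10$.* Represent $S,T$ by unit quaternions $p,q$, and measure angles in radians. Then
$$\|pqp^{-1}q^{-1}-1\|=\|pq-qp\|\le2\sin\tfrac{|S|}2\sin\tfrac{|T|}2\le\tfrac12|S||T|.$$
If $\theta=|[S,T]|$, the left side is at least $2\sin(\theta/4)\ge\theta/\pi$. So $\theta\le\frac\pi2|S||T|\le\frac{\pi^2}{360}|T|$.

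(ii) *If $S$ and $T$ have different axes, then $[S,T]$ is small and its axis differs from that of $T$.* Otherwise $[S,T]$ fixes the axis of $T$, and so does $STS^{-1}=[S,T]T$. The axis of $STS^{-1}$ is the image under $S$ of the axis of $T$. So $S$ preserves the axis of $T$, a contradiction.

(iii) *If $S,T$ are local symmetries on $B(\ell,t)$, then $[S,T]$ is one on $B(\ell,t-|S|-|T|)$.* Suppose $m$ and $[S,T]m$ lie in the smaller ball. Then all of
$$m,\quad T^{-1}m,\quad S^{-1}T^{-1}m,\quad TS^{-1}T^{-1}m=S^{-1}[S,T]m,\quad[S,T]m$$
lie in $B(\ell,t)$. Consecutive terms differ by $S^{\pm1}$ or $T^{\pm1}$, so all or none of them belong to $D$.

Now suppose $S_0,S_1$ are small local symmetries on $B(\ell,5^\circ)$ with different axes. Define $S_{i+2}:=[S_i,S_{i+1}]$. By (i) and (ii), every $S_i$ is small, consecutive terms have different axes, and $|S_i|\le10^{1-i}$ degrees for $i\ge1$. The total loss of radius in (iii) is at most
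$$\sum_{i\ge0}\big(|S_i|+|S_{i+1}|\big)\le\big(1+\tfrac{20}9\big)^\circ<4^\circ.$$
So every $S_i$ is a local symmetry on $B(\ell,1^\circ)$, and hence $S_i\ell\in D$. Since $S_i\ell\to\ell$ and $D$ is finite, $S_i\ell=\ell$ for all large $i$. Two consecutive terms then have the same axis $\ell$, a contradiction. □

*Proof of Theorem 4.3.* Rotated graphs have equal scan sets. For the converse, suppose $(X,Y)$ is ambiguous and $\rho\le15^\circ$. We may assume $|D(X)|\ge|D(Y)|$.

**Step 1: both graphs have at least two edge directions.** Suppose $|D(X)|\le1$. Then all copies are separated. Choose $g$ such that $D(gX)$ misses the blind cone, and $h$ such that $s(hY)=s(gX)$. By Lemma 4.2(b), $hY$ agrees with $gX$ on $D(gX)$, and by counting it has no other edge direction. Lemma 4.2(a) gives $hY=gX$, a contradiction. So $|D(X)|\ge2$. Applying Lemma B.2 to two of these lines gives $|D(Y)|\ge2$.

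**Step 2: each copy has an axis that can be read locally.** Let $Z$ be a copy and $\ell\in D(Z)$. By Lemmas B.3 and B.4, small local symmetries of $D(Z)$ on $B(\ell,5^\circ)$ exist and share one axis. Lemma B.3 gives a single rotation that serves any two choices of $\ell$. So the axis does not depend on $\ell$, and we call it $a(Z)$.

By construction, $a(RZ)=R\,a(Z)$. Moreover, two copies that agree on a $5^\circ$-ball about a common edge direction have the same axis. Put $a:=a(X)$.

**Step 3: the discrepancy can be placed in any $16^\circ$-ball.** Every open ball of radius $16^\circ$ meets $D(X)$. Otherwise $D(X)$ would be visible, and Lemma B.2 would give a copy of $Y$ with more edge directions than $X$.

Let $K$ be such a ball. Take two more, so that the three centers are mutually orthogonal. They supply two distinct lines of $D(X)$, each more than $74^\circ$ from the center of $K$. Lemma B.2, applied to the visible set $\mathbb P\setminus K$, gives a copy $Y^K$ of $Y$ with
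$$\emptyset\ne\Delta^K:=\{\ell:(Y^K)_\ell\ne X_\ell\}\subseteq K.$$
The graphs $Y^K$ and $X$ agree on the $5^\circ$-balls about those two lines, so $a(Y^K)=a$.

Let $G$ be the abelian group of rotations about $a$. It has index two in the group of rotations that preserve the line $a$. Hence the graphs $Y^K$ fall into at most two $G$-orbits.

**Step 4: three balls with the same orbit.** Fix a unit vector $\hat a\in a$. For each $t\in\{20^\circ,55^\circ,90^\circ\}$, take three unit vectors at angle $t$ from $\hat a$, with longitudes $120^\circ$ apart. Their pairwise inner products satisfy
$$\big|\cos^2t-\tfrac12\sin^2t\big|<0.83<\cos32^\circ.$$
So the three open $16^\circ$-balls about the lines they span are disjoint.

For each $t$, two of these three balls give graphs $Y^K$ in the same $G$-orbit. For two values $t<t'$, the orbits so obtained coincide. We thus find a ball $K_1$ at angle $t\in\{20^\circ,55^\circ\}$ and disjoint balls $K_2,K_3$ at angle $t'\ge t+35^\circ$, such that the graphs $Y^i:=Y^{K_i}$ lie in one $G$-orbit.

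**Step 5: the contradiction.** Write $Y^3=TY^2$ and $Y^1=T'Y^2$ with $T,T'\in G$. The sets $\Delta^{K_2}$ and $\Delta^{K_3}$ are non-empty and disjoint, so $T\ne I$. The zone
$$A:=\{\ell\in\mathbb P:|\angle(\ell,a)-t|<16^\circ\}$$
is $G$-invariant, contains $K_1$, and misses $K_2\cup K_3$. So $X$, $Y^2$ and $Y^3$ agree on $A$. For $\ell\in A$,
$$X_{T\ell}=(Y^3)_{T\ell}=T\big((Y^2)_\ell\big)=T(X_\ell).$$

The identity $Z_{T\ell}=T(Z_\ell)$ on $A$ therefore holds for $Z=X$ and for $Z=Y^2$. It also holds for $Z=Y^1$, because $T'$ preserves $A$ and commutes with $T$. Hence the finite non-empty set $\Delta^{K_1}$ is $T$-invariant.

Every line of $K_1$ is within $71^\circ$ of $a$. Represent each line of $\Delta^{K_1}$ by its unit vector with positive $\hat a$-component. The rotation $T$ permutes these vectors, so their sum is a positive multiple of $\hat a$.

On the other hand, the vectors lie in the open convex cone of half-angle $16^\circ$ about the center of $K_1$, and so does their sum. That cone does not contain $\hat a$, because $t\ge20^\circ$. This contradiction proves the theorem. □

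*Proof of Proposition 4.4.* Suppose $(X,Y)$ is ambiguous, and let $\mathcal R$ be the set of rotations $R$ with $(RY)_\ell=X_\ell$.

Let $R\in\mathcal R$ and $m\in D(RY)\setminus\{\ell\}$. By Lemma B.2, a copy of $X$ agrees with $RY$ on $\{\ell,m\}$. By hypothesis, that copy is $X$ itself. So $RY$ agrees with $X$ on $D(RY)$.

If also $R'\in\mathcal R$, then $R'Y$ agrees with $X$ on $D(R'Y)$. Rotating by $RR'^{-1}$ gives
$$(RR'^{-1}X)_\ell=(RY)_\ell=X_\ell,$$
so $R=R'$. Thus $|\mathcal R|\le1$.

For each $m\in D(X)\setminus\{\ell\}$, Lemma B.2 gives $R\in\mathcal R$ with $(RY)_m=X_m$ and $(RY)^\circ\ne X^\circ$. The rotation is the same for every $m$. So $RY$ agrees with $X$ on $D(X)\cup D(RY)$, and $(RY)^\circ=X^\circ$, a contradiction. □

*Proof of Corollary 4.5.* Scan sets are compact, so part 1 follows from Theorem 4.3.

For part 2, fix a pose and a direction. The two height functions on the abstract graph differ by at most $\delta$. The stability theorem (Cohen-Steiner et al., 2007) bounds the bottleneck distance between the diagrams of two piecewise linear functions by their supremum distance. So $s(gX)$ and $s(gY)$ are within $\delta$ for every $g$.

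For part 3, (F1) gives one modulus of continuity $\omega$ for all scans of $X$ and $Y$. Restricting two scans to $P_m$ lowers their distance by at most $2\omega(\pi/m)$. Once this is less than $d(X,Y)$, the compact sets $\Sigma_{P_m}(X)$ and $\Sigma_{P_m}(Y)$ differ. Say the first does not contain the second. The distance to $\Sigma_{P_m}(X)$ then has mean zero under $\mu_{P_m}(X)$ and positive mean under $\mu_{P_m}(Y)$. □
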